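# Negative Curvature Breaks the $T^{3/4}$ Barrier in Projection-free Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-free online algorithms access the feasible set through a linear optimization oracle. In Euclidean space the cost of this restriction is known: with $T$ calls the best dimension-free regret is $\Theta(T^{3/4})$, and $O(\sqrt T)$ regret requires order $T^2$ calls. The known guarantee on Hadamard manifolds is also $O(T^{3/4})$. We show that this barrier disappears under strictly negative curvature. On every such Hadamard manifold of bounded geometry, and for every geodesically convex body, a deterministic full-information algorithm attains the optimal $O(\sqrt T)$ regret with $O(T\log^5T)$ calls. The constants do not depend on the dimension. The algorithm bases its queries at points outside the feasible set, a choice that makes no difference in flat space. For deterministic learners this choice is necessary: with feasible base points, $T^{3/4}$ remains optimal in high-dimensional hyperbolic space. We also show that feasible base points allow $\tilde O(\sqrt{nT})$ regret in dimension $n$, and that such queries are NP-hard to answer.

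## 1 Introduction

In online convex optimization (OCO) on a Riemannian manifold, a learner picks a point $x_t$ in a geodesically convex (gsc-convex) set $\mathcal K$ and is then shown a gsc-convex loss $f_t$. Its performance is measured by
$$\mathrm{Regret}_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal K}\sum_{t=1}^Tf_t(u),$$
or by the *adaptive regret*, which is the largest regret on an interval of rounds. Projected gradient descent achieves $O(\sqrt T)$. Projection-free methods instead use the linear optimization oracle
$$\mathrm{LOO}(q,g)\in\operatorname*{argmin}_{u\in\mathcal K}\ \langle g,\mathrm{Log}_qu\rangle,$$
where $\mathrm{Log}_q$ is the inverse exponential map at the *base point* $q$.

Hu, Wang and Abernethy (2023) introduced this problem on Hadamard manifolds. They obtained $O(T^{3/4})$ regret with $T$ calls, and asked for sharper regret bounds and for an efficient implementation of the oracle. The rate $T^{3/4}$ has since been proved optimal in Euclidean space (Aggarwal, 2026; Sinha, 2026; Weibel et al., 2026). Negative curvature usually makes optimization harder, so one would expect the same barrier on curved spaces.

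The answer depends on the base point. Call a query *internal* if $q\in\mathcal K$ and *external* otherwise. The two kinds coincide in Euclidean space. Riemannian Frank-Wolfe methods use internal queries, and Hu et al. include $q\in\mathcal K$ in their definition of the oracle.

**Table 1.** Regret with at most $T$ queries. Geometric constants are suppressed, but the dimension $n$ is not.

| Space | Queries | Regret | Reference |
|---|---|---|---|
| Euclidean, $n$ large | any | $\Theta(T^{3/4})$ | Aggarwal (2026) |
| Hadamard | internal | $O(T^{3/4})$ | Hu et al. (2023) |
| strictly negative curvature | external | $O(\sqrt T\log^{5/2}T)$ | Thm. 1 |
| Hadamard | internal | $O(\sqrt{nT\log T})$ | Thm. 2 |
| hyperbolic, $n\ge4T+3$ | internal | $\Omega(T^{3/4})$, deterministic | Thm. 3 |

Our contributions are as follows.

- Under strictly negative curvature, $O(T\log^5T)$ external queries give $O(\sqrt T)$ regret, uniformly in the dimension (Theorem 1). Neither the set nor the losses need to be smooth or strongly convex.
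- With internal queries, the optimal exponent is $1/2$ in each fixed dimension (Theorem 2). Uniformly over dimensions it is $3/4$ for deterministic learners, even in hyperbolic space (Theorem 3).
- Internal queries have no efficient general implementation (Theorem 4). In hyperbolic space, the external queries that we use are quasi-convex programs.

Two difficulties arise in proving Theorem 1.

The first is that curvature speeds up a Frank-Wolfe step only when the gradient is large. Near the boundary of $\mathcal K$, the gradient of a proximal subproblem can be arbitrarily small. We keep it large by regularizing with the Minkowski functional of $\mathcal K$.

The second is that this functional is not gsc-convex (Hu et al., 2023), and neither are linear functions. Each mirror-descent update therefore consumes some strong convexity, and $T$ consecutive updates consume too much. We arrange the updates in a binary tree, so that each decision lies at the end of a chain of only $\log_2T$ updates.

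## 2 Related Work

### 2.1 Projection-free OCO in Euclidean Space

**Upper Bounds.** Hazan and Kale (2012) obtained $O(T^{3/4})$ regret. Garber and Kretzu (2022) extended this to adaptive regret through infeasible projections and blocking, both of which we use. On strongly convex sets, Frank-Wolfe converges linearly if the gradient stays away from zero (Levitin and Polyak, 1966), and Mhammedi (2022b) obtained $\tilde O(\sqrt T)$ regret. These are the closest precedents for Theorem 1. Rescaling toward an interior point and using the gauge are ideas from Mhammedi (2022a,b). Thekumparampil et al. (2020) used Moreau smoothing to save oracle calls.

**Lower Bounds.** Weibel et al. (2026) and Sinha (2026) proved the $T^{3/4}$ lower bound for per-round budgets. Aggarwal (2026) showed that a total budget of $N\ge1$ calls gives minimax regret $\Theta(\max\{\sqrt T,TN^{-1/4}\})$, even with randomization and full information. Theorem 3 transplants the chain construction of the first two papers to hyperbolic space.

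### 2.2 Online and Projection-free Optimization on Manifolds

**Online Optimization.** Wang et al. (2021) analyzed projected online gradient descent, and Roux et al. (2025) analyzed implicit updates. Sahinoglu and Shahrampour (2025) treated horospherically convex losses, a class developed by Criscitiello and Kim (2025). These methods solve projection or proximal problems over $\mathcal K$. For gradient oracles, negative curvature increases the complexity (Criscitiello and Boumal, 2023).

**Projection-free Optimization.** Weber and Sra (2022) introduced Riemannian Frank-Wolfe. Scieur et al. (2023) proved linear rates over strongly convex subsets of manifolds. In our work the required curvature comes from the ambient space.

## 3 Preliminaries and Assumptions

**Riemannian Manifolds.** Throughout, $\mathcal M$ is a Hadamard manifold of dimension $n\ge2$. Its distance $d$ is jointly gsc-convex, and projections onto closed gsc-convex sets are nonexpansive (Bačák, 2014). Suppose the sectional curvature is at least $\kappa$, and let $\zeta(s)=s\sqrt{-\kappa}\coth(s\sqrt{-\kappa})$. For $\xi=\mathrm{Log}_xy$ and $\xi'=\mathrm{Log}_xu$,
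$$\|\xi-\xi'\|^2\le d(y,u)^2\le\|\xi\|^2-2\langle\xi,\xi'\rangle+\zeta(\|\xi\|)\,\|\xi'\|^2.\tag{1}$$
The upper bound is Lemma 5 of Zhang and Sra (2016). We also use the Rauch and Hessian comparison theorems (Lee, 2018).

**Assumption 1.** The sectional curvature of $\mathcal M$ lies in $[\kappa,0]$.

**Assumption 2.** The curvature tensor satisfies $\|(\nabla_X\mathrm{Rm})(Y,Z)W\|\le\Lambda$ for all unit vectors $X,Y,Z,W$.

**Assumption 3.** The set $\mathcal K$ is closed and gsc-convex, and $\mathbb B_p(r)\subseteq\mathcal K\subseteq\mathbb B_p(R)$.

**Assumption 4.** Each $f_t$ is gsc-convex and $G$-Lipschitz on $\mathbb B_p(R)$.

Replacing $f_t$ by $\min_{y\in\mathbb B_p(R)}\{f_t(y)+G\,d(\cdot,y)\}$ makes Assumption 4 hold on all of $\mathcal M$, and we do so. Theorem 1 further requires curvature at most $-1$. Any negative upper bound can be brought to this value by scaling. Real, complex and quaternionic hyperbolic spaces qualify with $\kappa=-4$ and $\Lambda=0$ in every dimension. The universal cover of any compact negatively curved manifold also qualifies after scaling.

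**Oracle Model.** The learner knows $\mathcal M,p,r,R,G$ and $T\ge2$, and sees $f_t$ after playing $x_t$. It learns about $\mathcal K$ only through the LOO, and must play feasible points on every instance. We count the total number of queries. Computations that do not involve $\mathcal K$ are not counted.

The letters $C$ and $c$ denote large and small positive constants that depend only on $\kappa,\Lambda,r,R$. They never depend on $n$ or $T$. Numbered constants keep their values.

## 4 Warm-up: the High-level Idea

A Frank-Wolfe step is slow when the oracle returns a distant point that is only slightly better than the current one. The following property rules this out.

**Definition 1.** Let $v\in\mathcal K$ and $0\ne g\in T_v\mathcal M$. A point $v^+\in\mathcal K$ is a *curved step* at $(v,g)$ with constant $A$ if $\sigma=-\langle g,\mathrm{Log}_vv^+\rangle$ satisfies
$$\|g\|\,d(v,v^+)^2\le A\sigma,\qquad-\langle g,\mathrm{Log}_vu\rangle\le\sigma+A\|g\|\,d(v,u)^2\quad\forall u\in\mathcal K.\tag{2}$$

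In negative curvature, $\mathcal K$ subtends an exponentially small angle from a distant point $q$. A linear objective based at $q$ and aimed at $\mathcal K$ is then almost the distance from $q$. Its level sets are almost spheres, and these stay uniformly curved however large they are.

**Lemma 1.** (Proof in Appendix A) Suppose Assumptions 1 and 3 hold and the curvature is at most $-1$. There are $\ell>2R$ and $A$, depending only on $\kappa$ and $R$, such that for $q=\mathrm{Exp}_v(-\ell g/\|g\|)$, the point $\mathrm{LOO}(q,\mathrm{Log}_qv)$ is a curved step at $(v,g)$.

To exploit curved steps, we write each iterate in normal coordinates as $x=zv$, with $v\in\mathcal K$ and $z\le1$, and add a cost $\mu z$. Optimality in $z$ forces the gradient to be at least of order $\mu$. A $\beta$-smooth, strongly convex subproblem can then be solved to high accuracy with $\tilde O(\beta/\mu)$ queries.

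The added cost biases the solution. As in mirror descent, we cancel the bias by passing a linear term to the next subproblem. Each such transfer loses $O(\mu)$ of strong convexity, out of a total of order $\sqrt T$. Chains of only $\log_2T$ transfers let us keep $\mu$ within a polylogarithmic factor of $\sqrt T$.

## 5 Riemannian OCO with External Queries

An *anchor* is a point $o$ with $\mathbb B_o(r/2)\subseteq\mathcal K$. Given an anchor, we identify each point $x$ with $\mathrm{Log}_ox$ and express tangent vectors in these coordinates. We write $|\cdot|$, $a\cdot b$ and $Dh$ for the Euclidean norm, inner product and gradient. In particular, $Dh(x)\cdot\mathrm{Log}_xu=\langle\nabla h(x),\mathrm{Log}_xu\rangle$. The Minkowski functional is
$$\gamma_o(u)=\inf\{z>0:u/z\in\mathcal K\}.$$
It takes values in $[0,1]$ on $\mathcal K$. Our algorithms never evaluate it.

**Lemma 2.** (Proof in Appendix B.1) Under Assumptions 1–3, there are constants $L\ge1$ and $\rho>0$ such that for every anchor and all $x,u\in\mathcal K$:

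1. $|w|\le\|w\|_x\le L|w|$ for all $w$, and $|u-x|\le d(x,u)\le L|u-x|$.
2. $|u-x-\mathrm{Log}_xu|\le L\,d(x,u)^2$.
3. For every vector $g$, some $u'\in\mathcal K$ satisfies $-g\cdot\mathrm{Log}_xu'=g\cdot x+\rho|g|$.

A curved step at $v$ for a coordinate gradient $g$ means a curved step for the tangent vector representing $w\mapsto g\cdot w$ at $v$. That vector has Riemannian norm between $|g|/L$ and $|g|$.

> **Algorithm 1: Gauge-regularized Frank-Wolfe**
>
> **Data:** anchor $o$, objective $h$, parameters $\beta,\mu,\delta$.
>
> Set $z_0=r/(16R)$ and $v=o$. Repeat:
> 1. Let $z$ minimize $h(zv)+\mu z$ over $[z_0,1]$. Set $x=zv$ and $g=Dh(x)$.
> 2. If $|g|<\mu/(2R)$, return $x$.
> 3. Take a curved step $v^+$ at $(v,g)$. Set $\sigma=-g\cdot\mathrm{Log}_vv^+$ and $\eta=\sigma\max\{1,A|g|/\mu\}$.
> 4. If $z=z_0$ and $\eta\le\mu$, return $x$.
> 5. If $z>z_0$ and $\eta\le\delta$, return $x$ and $\theta=g/(g\cdot v)$.
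> 6. Set $v\leftarrow\mathrm{Exp}_v(\tau\,\mathrm{Log}_vv^+)$, where $\tau=c_1|g|/\beta$.

**Definition 2.** A *state* is a triple $(y,o,\theta)$, where $y\in\mathcal K$, $o$ is an anchor and $\theta\in T_o\mathcal M$. It is *admissible* if $|\theta|\le C_0$ and
$$\gamma_o(u)-\theta\cdot u\ge-C_0\big(\delta/\mu+d(y,u)^2\big)\qquad\forall u\in\mathcal K.$$
Every state with $\theta=0$ is admissible.

**Lemma 3.** (Proof in Appendix B.2) Under Assumptions 1–3, there are constants $C_0,C_1,c_1$, which also depend on $A$, with the following property. Let $0<\delta\le\mu\le\beta$ and $\alpha\ge C_1\mu$. Suppose $h$ is differentiable and, for all $x,u\in\mathcal K$,
$$\tfrac\alpha2d(x,u)^2\le h(u)-h(x)-Dh(x)\cdot\mathrm{Log}_xu\le\beta\,d(x,u)^2,\qquad|Dh(x)|\le\beta.\tag{3}$$
Then Algorithm 1 stops after at most $C\frac\beta\mu\log\frac{2\beta^2}{\mu\delta}$ curved steps. Its output $x\in\mathcal K$ satisfies
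$$h(u)\ge h(x)+\tfrac\alpha2d(x,u)^2-C_1\mu\qquad\forall u\in\mathcal K.\tag{4}$$
If $d(o,x)>r/8$, it also returns $\theta$ such that $(x,o,\theta)$ is admissible and
$$h(u)+\mu\,\theta\cdot u\ge h(x)+\mu\gamma_o(x)+\tfrac{\alpha-C_1\mu}2d(x,u)^2-\delta\qquad\forall u\in\mathcal K.\tag{5}$$

For the online algorithm, scale the losses so that $G=1$, and pad with zero losses so that $T=2^J$. For a small constant $c_2$, set
$$\lambda=\sqrt T,\qquad\lambda_j=\lambda(1+j/J),\qquad\mu=c_2\lambda/J^3,\qquad\delta=\mu/T.$$
Let $\hat f_t(x)=\min_y\{f_t(y)+\frac\lambda2d(x,y)^2\}$ be the Moreau envelope, and let $F_I=\sum_{t\in I}\hat f_t$.

The precise guarantee (5) is available only away from the anchor. We therefore switch between two anchors $p_\pm=\mathrm{Exp}_p(\pm re/2)$, where $e$ is a fixed unit vector.

> **Algorithm 2: Dyadic mirror descent**
>
> Call $\mathrm{Play}([1,T],(p,p_+,0))$.
>
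> $\mathrm{Play}(I,S)$, for $|I|=2^j$ and $S=(y,o,\theta)$:
> 1. If $j=0$, play $y$, observe the loss and return.
> 2. Split $I$ into halves $I_1,I_2$, and call $\mathrm{Play}(I_1,S)$.
> 3. Run Algorithm 1 with anchor $o$, $\beta=C2^j\lambda$ and $h(u)=F_{I_1}(u)+\frac{\lambda_j}2d(y,u)^2-\mu\,\theta\cdot u$. Call its outputs $x$ and $\theta'$.
> 4. If $d(x,y)\le r/(8J)$, set $S'=(x,o,\theta')$. Otherwise set $S'=(x,o',0)$, where $o'$ is whichever of $p_\pm$ is farther from $x$.
> 5. Call $\mathrm{Play}(I_2,S')$.

If an interval $I$ of length $2^j$ is called with state $(y,o,\theta)$, define
$$Q_I(u)=\tfrac{\lambda_j}2d(y,u)^2+\mu\big(\gamma_o(u)-\theta\cdot u\big),\qquad V(I)=\inf_{u\in\mathcal K}\{F_I(u)+Q_I(u)\}.$$

**Lemma 4.** (Proof in Appendix B.3) Under Assumptions 1–4, and for $c_2$ small enough, Algorithm 2 is well defined and all its states are admissible. Line 3 takes at most $C2^jJ^4$ curved steps, and
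$$V(I)\ge V(I_1)+V(I_2)-\delta.$$

**Theorem 1.** (Proof in Appendix B.4) Suppose Assumptions 1–4 hold and the curvature is at most $-1$. Algorithm 2, with the curved steps of Lemma 1, plays feasible points and makes at most $CT\log^5T$ queries. It guarantees
$$\mathrm{Regret}_T\le CG\sqrt T,\qquad\text{Adaptive Regret}_T\le CG\sqrt T\log T.$$
When run on blocks of rounds it makes at most $T$ queries, and both bounds grow by a factor $C\log^{5/2}T$. The constant $C$ depends only on $\kappa,\Lambda,r,R$.

The order $\sqrt T$ is optimal even when $\mathcal K$ is known. To see this, take $f_t=G\,d(\cdot,p_\pm)$ with independent uniform signs. Any learner loses at least $GrT/2$ in expectation, while the better anchor loses $GrT/2-\Omega(Gr\sqrt T)$.

**Remark 1.** Strict negativity is used only in Lemma 1. Under Assumptions 1–4, Theorem 1 therefore holds for any source of curved steps, with $C$ also depending on $A$. For example, the Riemannian scaling inequality of Scieur et al. (2023) says that $\mathrm{LOO}(v,g)$ satisfies the first condition in (2), and the second is then automatic. On such sets the theorem holds with internal queries, including on the manifold of positive definite matrices.

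**Remark 2.** It suffices that the oracle's answers be feasible and optimal up to $\epsilon=cT^{-4}$. Replace any answer worse than $v$ by $v$. The first condition in (2) is unaffected, and the second gains an error $C\epsilon\|g\|$. Adding this error to $\sigma$ in the definition of $\eta$ changes $\eta$ by at most $\delta/2$. Every non-final iteration then keeps half of the progress proved in Appendix B.2.

## 6 Riemannian OCO with Internal Queries

We now restrict to feasible base points, as in Hu et al. (2023). Here $\sqrt T$ is still attainable if the constants may depend on $n$.

Algorithm 3 runs the Euclidean reduction from separation to optimization (Grötschel et al., 1988) in a tangent space. Since $\mathrm{Log}_x\mathcal K$ need not be convex, it returns to $\mathcal K$ through a damped Fréchet mean. Put
$$\zeta=\zeta(3R),\qquad\delta=R/\sqrt{\zeta T},\qquad\epsilon=1/(8\zeta),\qquad\tau=\epsilon^2/(64\zeta).$$

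> **Algorithm 3: Infeasible gradient descent with tangent cutting planes**
>
> Set $x=y=p$. In round $t$, play $x$ and set $y\leftarrow\mathrm{Exp}_y(-\delta g/G)$ for some $g\in\partial f_t(y)$. Then, while $s=d(x,y)>\delta$:
> 1. Let $b=\mathrm{Log}_xy$ and $\psi(e)=\langle e,b\rangle-\max_{u\in\mathcal K}\langle e,\mathrm{Log}_xu\rangle$.
> 2. Maximize $\psi$ over $\|e\|\le1$ to accuracy $\epsilon s/2$ by the center-of-gravity method. Let $e$ be the best point evaluated, let $v_1,v_2,\dots$ be the oracle's answers, and put $v_0=x$.
> 3. If $\psi(e)\ge(1-\epsilon)s$, set $y\leftarrow\mathrm{Exp}_x(b-se)$.
> 4. Otherwise let $w=\sum_ia_i\mathrm{Log}_xv_i$ be the convex combination closest to $b$. Replace $x$ by the minimizer of $\Phi=\frac{1-\tau}2d(x,\cdot)^2+\frac\tau2\sum_ia_id(v_i,\cdot)^2$.

**Theorem 2.** (Proof in Appendix C.1) Under Assumptions 1, 3 and 4, with $r=0$ allowed, Algorithm 3 has adaptive regret $O(GR\sqrt{\zeta T})$. It makes $O(\zeta^4n\log(\zeta T))$ internal queries per round. When run on blocks it makes at most $T$ queries and has adaptive regret
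$$O\big(GR\,\zeta^{5/2}\sqrt{nT\log(\zeta T)}\big).$$

The dependence on $n$ cannot be removed. Let $\mathbb H^n$ be hyperbolic space of curvature $-1$.

**Theorem 3.** (Proof in Appendix C.2) Let $r=1/8$, $R=G=1$ and $n\ge4N+3$. Consider a deterministic learner on $\mathbb H^n$ that, on every instance, makes at most $N$ queries, all of them internal. On some instance,
$$\mathrm{Regret}_T\ge\frac{T}{12\,(N+1)^{1/4}}.$$
The same holds in $\mathbb R^n$ with arbitrary queries.

Thus Theorem 1 fails if we drop either strict negativity or external queries. Our last result answers the implementation question of Hu et al. in the negative for general sets.

**Theorem 4.** (Proof in Appendix C.3) In $\mathbb H^n$:

1. Answering an internal query exactly is NP-hard, even for polytopes with $2n$ facets given in the Klein model.
2. Suppose $\mathcal K$ is given by a separation oracle, with $r=1/4$ and $R=1$. Finding a feasible, $1/20$-optimal answer to an internal query with probability $1/2$ requires at least $\frac12e^{(n-1)/8}-1$ calls in the worst case.

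By contrast, the objective in Lemma 1 is positive on $\mathcal K$. In $\mathbb H^n$ it is therefore quasi-convex on $\mathcal K$ (Lemma 7), and the ellipsoid method in the Klein model applies to it.

## 7 Conclusion and Perspective

Under strictly negative curvature, a nearly linear number of linear optimizations gives the same order of regret as projections. Euclidean space requires a quadratic number.

This result concerns oracle complexity and has several limitations. An external query is close to a projection from a distant point, so it need not be cheaper than a projection on a given set. Algorithm 2 stores past losses and evaluates roughly $T^2$ unconstrained proximal maps. Its query budget is amortized over the rounds, and our constants grow at least exponentially with $R$.

It remains open whether one gradient and one query per round suffice, and whether the inner ball can be dropped. The dimension-free power of external queries on positive definite matrices is also open.

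## References

- V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.
- M. Bačák. *Convex Analysis and Optimization in Hadamard Spaces*. De Gruyter, 2014.
- H. Bodlaender, P. Gritzmann, V. Klee and J. van Leeuwen. Computational complexity of norm-maximization. *Combinatorica*, 1990.
- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.
- S. Bubeck. Convex optimization: algorithms and complexity. *Foundations and Trends in Machine Learning*, 2015.
- C. Criscitiello and N. Boumal. Curvature and complexity: better lower bounds for geodesically convex optimization. COLT, 2023.
- C. Criscitiello and J. Kim. Horospherically convex optimization on Hadamard manifolds, Part I. arXiv:2505.16970, 2025.
- D. Garber and B. Kretzu. New projection-free algorithms for online convex optimization with adaptive regret guarantees. COLT, 2022.
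- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- E. Hazan and S. Kale. Projection-free online learning. ICML, 2012.
- Z. Hu, G. Wang and J. Abernethy. Riemannian projection-free online learning. NeurIPS, 2023.
- J. Lee. *Introduction to Riemannian Manifolds*. Springer, 2018.
- E. Levitin and B. Polyak. Constrained minimization methods. *USSR Computational Mathematics and Mathematical Physics*, 1966.
- Z. Mhammedi. Efficient projection-free online convex optimization with membership oracle. COLT, 2022a.
- Z. Mhammedi. Exploiting the curvature of feasible sets for faster projection-free online learning. Preprint, 2022b.
- C. Roux, D. Martínez-Rubio and S. Pokutta. Implicit Riemannian optimism with applications to min-max problems. arXiv:2501.18381, 2025.
- E. Sahinoglu and S. Shahrampour. Online optimization on Hadamard manifolds: curvature independent regret bounds on horospherically convex objectives. arXiv:2509.11236, 2025.
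- D. Scieur, D. Martínez-Rubio, T. Kerdreux, A. d'Aspremont and S. Pokutta. Strong convexity of sets in Riemannian manifolds. arXiv:2312.03583, 2023.
- M. Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.
- K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. NeurIPS, 2020.
- X. Wang, Z. Tu, Y. Hong, Y. Wu and G. Shi. No-regret online learning over Riemannian manifolds. NeurIPS, 2021.
- M. Weber and S. Sra. Riemannian optimization via Frank-Wolfe methods. *Mathematical Programming*, 2022.
- J. Weibel, P. Gaillard, W. Koolen and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.
- H. Zhang and S. Sra. First-order methods for geodesically convex optimization. COLT, 2016.

## A Omitted Proofs in Section 4

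**Proof of Lemma 1.** Let $D=2R$ and $e_g=g/\|g\|$, and take $\ell>D$. For $u\in\mathcal K$, write $\mathrm{Log}_vu=te_g+w$ with $w\perp e_g$, and let $s=d(v,u)\le D$. Let $\vartheta$ be the angle at $q$ between $v$ and $u$. The query minimizes
$$\phi(u)=d(q,u)\cos\vartheta-\ell,$$
and $\phi(v)=0$. We claim that for $\ell$ large enough and $a=e^{-2D}/4$,
$$t+a\|w\|^2\le\phi(u)\le t+\tfrac{\zeta(\ell)}{2\ell}s^2.\tag{6}$$

*Upper bound.* By (1), $d(q,u)^2\le\ell^2+2\ell t+\zeta(\ell)s^2$. Combine this with $d(q,u)\le(d(q,u)^2+\ell^2)/(2\ell)$.

*Lower bound.* Assume $s>0$. Let $y(\cdot)$ be the distance from $q$ along the unit-speed geodesic from $v$ to $u$. Then $y(0)=\ell$ and $y'(0)=k:=t/s$. Hessian comparison gives $y''\ge1-(y')^2$, so $Y=e^{y-\ell}$ satisfies $Y''\ge Y$. Hence $Y(s)\ge\cosh s+k\sinh s$.

For fixed $k$, the function $\log(\cosh+k\sinh)$ has value $0$ and slope $k$ at zero. On $[0,D]$ its second derivative is $(1-k^2)/(\cosh+k\sinh)^2\ge(1-k^2)e^{-2D}$. Since $(1-k^2)s^2=\|w\|^2$, we obtain
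$$d(q,u)-\ell\ge t+2a\|w\|^2.$$

Next consider the curve $\tau\mapsto\mathrm{Exp}_v(te_g+\tau w)$ on $[0,1]$. It starts on the ray from $q$ through $v$, ends at $u$, and stays at distance at least $\ell-D$ from $q$. By Rauch comparison, its length is at most $e^{D\sqrt{-\kappa}}\|w\|$. Since the curvature is at most $-1$, the map sending a point to its unit direction at $q$ has differential of norm at most $1/\sinh d(q,\cdot)$. Therefore
$$d(q,u)(1-\cos\vartheta)\le\frac{(\ell+D)\,e^{2D\sqrt{-\kappa}}}{2\sinh^2(\ell-D)}\|w\|^2.$$
Choose $\ell$ so that this coefficient is at most $a$. This proves (6).

*The two conditions.* At $u=v^+$ we have $\phi\le0$. So $\sigma/\|g\|=-t\ge a\|w\|^2$, and
$$s^2=t^2+\|w\|^2\le(D+1/a)\,\sigma/\|g\|.$$
This is the first condition in (2). For any $u\in\mathcal K$ we have $\phi(u)\ge\phi(v^+)\ge-\sigma/\|g\|$. The upper bound in (6) then gives the second condition. ∎

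## B Omitted Proofs in Section 5

### B.1 Proof of Lemma 2

We work in the ball $\mathbb B_o(2R)$, which contains $\mathcal K$ and is convex both geodesically and in coordinates. Item 1 is Rauch comparison.

For item 2, consider $P(t,s)=\mathrm{Exp}_o(t(x+sw))$ with $|x|\le2R$. Put $U=\partial_tP$, $Y=\partial_sP$ and $N=D_sY$, and let primes denote $D_t$. The Jacobi equation is $Y''+\mathrm{Rm}(Y,U)U=0$, with $Y(0)=0$ and $Y'(0)=w$. Applying $D_s$ and commuting derivatives gives
$$\begin{aligned}N''+\mathrm{Rm}(N,U)U={}&-(\nabla_U\mathrm{Rm})(Y,U)Y-(\nabla_Y\mathrm{Rm})(Y,U)U\\&-\mathrm{Rm}(Y',U)Y-\mathrm{Rm}(Y,Y')U-3\,\mathrm{Rm}(Y,U)Y',\end{aligned}$$
with $N(0)=N'(0)=0$.

By polarization, the operator norm of $\mathrm{Rm}$ is at most an absolute multiple of $|\kappa|$. Grönwall's inequality at $s=0$ gives $\|Y\|,\|Y'\|\le C|w|$ on $[0,1]$, and then $\|N(1)\|\le C|w|^2$.

The vector $N(1)$ is the covariant acceleration of a coordinate line, so it equals the Christoffel term $\Gamma_x(w,w)$. The geodesic $\chi:[0,1]\to\mathcal M$ from $x$ to $u$ therefore satisfies $|\ddot\chi|=|\Gamma_\chi(\dot\chi,\dot\chi)|\le C\,d(x,u)^2$. Taylor's formula gives item 2, after enlarging $L$.

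For item 3, note that $\mathrm{Log}_xo=-x$. If $g=0$, take $u'=o$. Otherwise take $u'=\mathrm{Exp}_x(-x-\rho g/|g|)$. For $\rho\le1$, item 1 and Rauch comparison give $d(u',o)\le C\rho$. This is at most $r/2$ for small $\rho$, and then $u'\in\mathcal K$. ∎

### B.2 Proof of Lemma 3

Write $\gamma=\gamma_o$. The points $v$ and $x=zv$ stay in $\mathcal K$ by convexity. Fix an iteration and let $\nu=-g\cdot v$. Optimality of $z$ gives
$$z>z_0\ \Rightarrow\ \nu\ge\mu,\qquad\qquad z<1\ \Rightarrow\ \nu\le\mu.\tag{7}$$

If the algorithm stops in line 2, then $\nu<\mu$, so $z=z_0$. In this case (4) follows directly from (3). Whenever $z=z_0$ we have $|x|\le r/8$, so an output with $|x|>r/8$ comes from line 5.

Assume from now on that $|g|\ge\mu/(2R)$. For $u\in\mathcal K$, apply the second condition in (2) to the point at fraction $\min\{1,\mu/(A|g|)\}$ of the geodesic from $v$ to $u$. This gives
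$$-g\cdot\mathrm{Log}_vu\le\eta+\mu\,d(v,u)^2\qquad\forall u\in\mathcal K.\tag{8}$$
Item 3 of Lemma 2 then yields
$$\rho|g|\le\nu+\eta+4R^2\mu.\tag{9}$$

**Step 1: a coarse bound.** If $z=1$, then $x=v$, and (8) gives $g\cdot\mathrm{Log}_xu\ge-C(\eta+\mu)$. If $z<1$, then (7) and (9) give $|g|\le C(\eta+\mu)$, and the same inequality follows. By (3),
$$h(u)\ge h(x)+\tfrac\alpha2d(x,u)^2-C(\eta+\mu).\tag{10}$$
Lines 4 and 5 stop only when $\eta\le\mu$, so (4) holds.

**Step 2: precise bounds.** Suppose $z>z_0$ and $\eta\le\mu$, and put $\theta=-g/\nu$. Then $\theta\cdot v=1$ and $\theta\cdot x=z$. By (7) and (9), $|\theta|\le C$. We prove that for all $u\in\mathcal K$,
$$h(u)+\mu\,\theta\cdot u\ge h(x)+\mu z+(\tfrac\alpha2-C\mu)\,d(x,u)^2-\eta,\tag{11}$$
$$\gamma(u)-\theta\cdot u\ge-C\big(\eta/\mu+d(x,u)^2\big).\tag{12}$$

The vector $g+\mu\theta=(1-\mu/\nu)g$ vanishes if $z<1$. If $z=1$, then $x=v$ and $1-\mu/\nu\in[0,1]$. In both cases (8) gives
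$$(g+\mu\theta)\cdot\mathrm{Log}_xu\ge-\eta-\mu\,d(x,u)^2.$$
Together with (3) and item 2 of Lemma 2, this proves (11).

For (12), divide (8) by $\nu\ge\mu$ and apply Lemma 2 to get
$$\theta\cdot w-1\le\eta/\mu+C|w-v|^2\qquad\forall w\in\mathcal K.\tag{13}$$
Fix $u\in\mathcal K$, and set $\omega=\theta\cdot u-\gamma(u)$, $a=|u-x|$ and $\varepsilon=\eta/\mu+a^2$. It suffices to show $\omega\le C\varepsilon$. Since $\omega\le2R|\theta|\le C$, we may assume that $\omega>0$ and that $\varepsilon$ is below any fixed constant. In particular, assume $|\theta|a\le z_0/4$.

Take $0\le t\le\min\{\omega,z_0/4\}$ and put $z'=\theta\cdot u-t$. Then $|z'-z|\le t+|\theta|a\le z_0/2$, so $z'\in[z_0/2,2]$. Also $z'\ge\gamma(u)$, so $w=u/z'$ lies in $\mathcal K$. Moreover,
$$|w-v|=|u-x+(z-z')v|/z'\le C(a+t).$$
By (13), there is a constant $C_2$ such that
$$t=z'(\theta\cdot w-1)\le C_2(\varepsilon+t^2).$$
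Let $t_*=\min\{z_0/4,1/(2C_2)\}$ and choose $t=\min\{\omega,t_*\}$. Then $t\le2C_2\varepsilon$. Once $2C_2\varepsilon<t_*$, this forces $t=\omega$, which proves (12).

Since $z\ge\gamma(x)$, inequalities (11) and (12) give (5) and admissibility when the algorithm stops in line 5.

**Step 3: an error bound.** Let $\Delta=h(x)+\mu z-\inf_{\mathcal K}(h+\mu\gamma)\ge0$. We claim that $\Delta\le C\eta$ in every non-final iteration. If $\eta>\mu$, this follows from (10). If $\eta\le\mu$, then $z>z_0$, because line 4 did not stop. Add (11) to $\mu$ times (12), and choose $C_1$ so large that the quadratic term is nonnegative.

**Step 4: progress.** Let $v_\tau$ be the point computed in line 6, and let $s=d(v,v^+)$. Lemma 2 gives
$$|v_\tau-v|\le\tau s,\qquad|v_\tau-v-\tau\,\mathrm{Log}_vv^+|\le L\tau^2s^2.$$
By (3) and Lemma 2, $h(u)\le h(x)+g\cdot(u-x)+C\beta|u-x|^2$ on $\mathcal K$. The first condition in (2) gives $s^2\le AL\sigma/|g|$. Hence
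$$h(zv_\tau)\le h(x)-z\tau\sigma+C\beta\tau^2s^2\le h(x)-z_0\tau\sigma+C\beta\tau^2\sigma/|g|.$$

For small $c_1$ we have $\tau\le1$, and the decrease is at least $z_0\tau\sigma/2$. Since $|g|\ge\mu/(2R)$, we also have $\eta\le C\sigma|g|/\mu$. The next minimization over $z$ cannot increase the objective, so
$$\Delta_{\rm next}\le\Delta-c\mu\eta/\beta.$$
By Step 3, $\Delta$ shrinks by a factor $1-c\mu/\beta$ in each non-final iteration. Initially $\Delta\le C\beta$. A non-final iteration has $\eta>\delta$, and hence $\Delta\ge c\mu\delta/\beta$. The bound on the number of steps follows. ∎

### B.3 Proof of Lemma 4

We show by induction down the tree that the state of an interval of length $2^j$ is admissible and satisfies
$$d(y,o)\ge\frac r2-(J-j)\frac r{8J}.\tag{14}$$
Both properties hold at the root, and $I_1$ inherits them from $I$.

Consider the function $h$ in line 3. By Lemma 5 (Appendix D), inequality (1) and Lemma 2, it satisfies (3) with
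$$\alpha=\lambda_j-2LC_0\mu,\qquad\beta=C2^j\lambda.$$
Choose $c_2\le1$ so small that, for all $J\ge1$,
$$(2LC_0+C_1)\mu\le\frac\lambda J,\qquad(C_1+2)\mu\le\frac\lambda{2J}\Big(\frac r{8J}\Big)^2,\qquad C_0\mu\le\frac\lambda4.\tag{15}$$
Then $\alpha-C_1\mu\ge\lambda_{j-1}>0$, so Lemma 3 applies. We have $\beta/\mu\le C2^jJ^3$, and the logarithm in Lemma 3 is at most $CJ$. This bounds the number of curved steps.

Observe that $h+\mu\gamma_o=F_{I_1}+Q_I$ and $Q_I=Q_{I_1}+\frac\lambda{2J}d(y,\cdot)^2$. Therefore
$$h(x)+\mu\gamma_o(x)\ge V(I_1)+\tfrac\lambda{2J}d(x,y)^2.\tag{16}$$
We now verify the induction hypothesis for $I_2$, together with
$$F_{I_1}(u)+Q_I(u)\ge V(I_1)+Q_{I_2}(u)-\delta\qquad\forall u\in\mathcal K.\tag{17}$$

*Case $d(x,y)\le r/(8J)$.* The triangle inequality gives (14) for $I_2$. In particular $d(x,o)\ge3r/8$, so $\theta'$ is returned and $S'$ is admissible. Add $\mu(\gamma_o(u)-\theta'\cdot u)$ to both sides of (5) and use (16). This gives (17).

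*Case $d(x,y)>r/(8J)$.* The state $(x,o',0)$ is admissible. Also $d(x,o')\ge r/2$, because $d(p_+,p_-)=r$. By (4), (16) and $0\le\gamma_o\le1$,
$$F_{I_1}(u)+Q_I(u)\ge V(I_1)+\tfrac{\lambda_{j-1}}2d(x,u)^2+\tfrac\lambda{2J}d(x,y)^2-(C_1+1)\mu.$$
By (15), the last two terms sum to at least $\mu\ge\mu\gamma_{o'}(u)$. This again gives (17).

Finally, add $F_{I_2}(u)$ to (17) and take the infimum over $u$. ∎

### B.4 Proof of Theorem 1

The state of $I_2$ depends only on losses observed before $I_2$ begins. So the algorithm is online, and its plays are feasible.

At a leaf $\{t\}$, admissibility and (15) give $Q_{\{t\}}(u)\ge\frac\lambda4d(x_t,u)^2-C_0\delta$. By Lemma 5,
$$V(\{t\})\ge\hat f_t(x_t)+\min_{s\ge0}\big(\tfrac\lambda4s^2-s\big)-C_0\delta\ge f_t(x_t)-\tfrac3{2\lambda}-C_0\delta.$$
Note that $\delta\le1/\lambda$, and that $Q_I\le C\lambda$ on $\mathcal K$. Sum Lemma 4 over the subtree of a dyadic interval $I$. For every $u\in\mathcal K$ this yields
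$$\sum_{t\in I}f_t(x_t)\le V(I)+\frac{C|I|}\lambda\le\sum_{t\in I}f_t(u)+C\lambda+\frac{CT}\lambda.$$
The regret on each dyadic interval, including $[1,T]$, is thus at most $C\sqrt T$. Every interval is a disjoint union of at most $2J$ dyadic ones, which gives the adaptive bound.

By Lemma 1, each curved step costs one query. The total number of queries is at most
$$\sum_{j=1}^J\frac T{2^j}\cdot C2^jJ^4=CTJ^5.$$
Undoing the scaling restores the factor $G$. The blocked version follows from Lemma 6 with $B=\lceil C\log^5T\rceil$. ∎

## C Omitted Proofs in Section 6

### C.1 Proof of Theorem 2

The inner loop starts with $s\le2\delta\le2R$, and we will see that $s$ only decreases. The function $\psi$ is concave and $4R$-Lipschitz. One internal query gives its value and a supergradient.

After $k$ evaluations, the center-of-gravity method has error at most $8R(1-1/\mathrm e)^{k/n}$ on any concave function bounded by $4R$ in absolute value (Bubeck, 2015, Theorem 2.1). So $k=O(n\log(\zeta T))$ suffices.

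Let $W$ be the convex hull of the vectors $\mathrm{Log}_xv_i$. The same run is valid for the function $e\mapsto\langle e,b\rangle-\max_{w'\in W}\langle e,w'\rangle$, because the observed values and supergradients are correct for it too. Its maximum over the unit ball is the distance from $b$ to $W$. Hence
$$\|b-w\|\le\psi(e)+\epsilon s/2.\tag{18}$$

*Line 3.* The maximum in the definition of $\psi$ is nonnegative, since $x\in\mathcal K$. So $\langle e,b\rangle\ge(1-\epsilon)s$, and $\langle e,\mathrm{Log}_xu\rangle\le\epsilon s$ for all $u\in\mathcal K$. It follows that $\|b-se\|^2\le2\epsilon s^2\le s^2/4$, so the new point $y'$ ends the loop. The two bounds in (1) give, for $u\in\mathcal K$,
$$d(y',u)^2-d(y,u)^2\le2s\langle e,\mathrm{Log}_xu\rangle+\zeta\|b-se\|^2-s^2\le(2\epsilon+2\epsilon\zeta-1)s^2\le0.$$

*Line 4.* Here (18) gives $\langle b,w\rangle\ge s^2-s\|b-w\|\ge\epsilon s^2/2$. Also $\|w\|\le s$, since $0\in W$. The unique minimizer $x'$ of $\Phi$ lies in $\mathcal K$, because projecting onto $\mathcal K$ does not increase $\Phi$. By (1), for all $\xi\in T_x\mathcal M$,
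$$\tfrac12\|\xi\|^2\le\Phi(\mathrm{Exp}_x\xi)-\Phi(x)+\tau\langle w,\xi\rangle\le\tfrac{1+\tau\zeta}2\|\xi\|^2.$$
Put $\xi=\mathrm{Log}_xx'$. The inequality $\Phi(x')\le\Phi(\mathrm{Exp}_x(\tau w))$ gives $\|\xi-\tau w\|^2\le\tau^3\zeta\|w\|^2$. So $\|\xi-\tau w\|\le\tau\epsilon s/8$ and $\|\xi\|\le2\tau s$. Therefore
$$d(x',y)^2\le s^2-2\langle b,\xi\rangle+\zeta\|\xi\|^2\le\big(1-\tfrac34\tau\epsilon+4\zeta\tau^2\big)s^2\le\big(1-\tfrac{\tau\epsilon}2\big)s^2.$$
The loop thus ends after $O(1/(\tau\epsilon))=O(\zeta^4)$ iterations.

*Regret.* At the start of each round $d(x_t,y_t)\le\delta$, so $d(y_t,u)\le3R$ for $u\in\mathcal K$. The inner loop never increases $d(y,u)$. By (1) and convexity,
$$d(y_{t+1},u)^2\le d(y_t,u)^2-\tfrac{2\delta}G\big(f_t(y_t)-f_t(u)\big)+\zeta\delta^2.$$
The regret on any interval is therefore at most
$$\frac{9GR^2}{2\delta}+\frac{G\zeta\delta T}2+G\delta T=O(GR\sqrt{\zeta T}).$$
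Lemma 6 gives the blocked version. ∎

### C.2 Proof of Theorem 3

We use the Klein model, whose points are $k=(k_0,k')\in\mathbb R\times\mathbb R^{n-1}$ with $|k|<1$, and we take $p=0$. In this model geodesics are straight segments, orthogonal maps are isometries, and hyperbolic distance dominates Euclidean distance. The chain below follows Weibel et al. (2026) and Sinha (2026). The feasibility argument follows Sinha (2026) and Aggarwal (2026).

**The chain.** Let $m=N+1$, $M=\lceil\sqrt m\rceil$ and $\varepsilon=1/(2m^{1/4})$. Take an orthonormal basis $(e_l,s_l)_{l\le m}$ of $\mathbb R^{2m}$, and let $\sigma_l^2=1-l/(2m)$. For $1\le j\le m$ and $0\le i<m$, define
$$w_j=\frac1{\sqrt{2m}}\sum_{l\le j}e_l+\sigma_js_j,\qquad a_i=\varepsilon\sum_{l=i+1}^{\min\{i+M,\,m\}}\left(\frac{\sqrt{2m}}Me_l+\Big(1-\frac{l-i}M\Big)\frac{s_l}{\sigma_l}\right).$$
Direct computation gives:

- $|w_j|=1$, and $w_i\cdot w_j=i/(2m)$ for $i<j$;
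- $a_i\cdot w_j=0$ for $j\le i$, and $a_i\cdot w_j=\varepsilon$ for $j>i$;
- $|a_i|^2\le\varepsilon^2(2m/M+2(M-1))\le1$.

Hence all $w_j$ with $j>i$ have the same projection onto $S_i=\mathrm{span}(w_1,\dots,w_i,a_0,\dots,a_i)$.

The adversary gradually builds a linear isometry $U:\mathbb R^{2m}\to\mathbb R^{n-1}$. Put
$$P_j=(\tfrac12,\tfrac14Uw_j),\qquad E_i=\{|k|\le\tfrac18\}\cup\{P_1,\dots,P_i\},\qquad\mathcal K_i=\mathrm{conv}\,E_i.$$
Each $\mathcal K_i$ satisfies Assumption 3. The final feasible set is $\mathcal K_m$.

**The oracle.** After $i$ queries, $U$ is defined on $S_i$. On the next query $(q,g)$, record the components $q'$ and $g'$. Extend $U$ to $S_{i+1}$, sending each new orthonormal basis vector to a unit vector orthogonal to all earlier images and all recorded vectors. Complete $U$ in the same way at the end. There is enough room because $n-1\ge2m+2N$.

The points $P_j$ with $j>i$ then have equal norms, and equal inner products with $q$ and with $g$. The reflection exchanging two of them fixes $q$ and $g$, so they have equal objective values. Answer with a minimizer over $E_{i+1}$, repeating the old answer if the query is repeated. This answer also minimizes over $E_l$ for every $l>i$.

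If $q\in\mathcal K_i$, the answer minimizes over $\mathcal K_l$ as well. Indeed, the objective is positive exactly on an open half-space that excludes $q$. Since $q\in\mathrm{conv}\,E_l$, its minimum over $E_l$ is some $-b\le0$. By Lemma 7 applied to $-g$, the set where the objective is at least $-b$ is convex, so it contains $\mathcal K_l$.

By induction, the history after $i$ queries is a valid history for the feasible set $\mathcal K_i$. The learner's plays at that stage, and its next base point, must therefore lie in $\mathcal K_i$.

**The losses.** If the learner plays after $i$ queries, let the loss be the distance to the half-space
$$\{k:\ k_0+Ua_i\cdot k'\ge\tfrac12+\tfrac\varepsilon4\}.$$
This loss is gsc-convex and 1-Lipschitz, and it vanishes at $P_m$. On $\mathcal K_i$ we have $k_0+Ua_i\cdot k'\le1/2$. So the learner loses at least $\varepsilon/(4\sqrt2)\ge1/(12m^{1/4})$ in every round. Since the learner is deterministic, the completed instance reproduces this history.

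In $\mathbb R^n$ the objective is affine for every base point, and the same proof applies. ∎

### C.3 Proof of Theorem 4

In the Klein model, the query at $0$ in direction $(-1,0)$ maximizes
$$\Psi(k)=k_0\,\frac{\operatorname{artanh}|k|}{|k|}.$$
For $k_0>0$, this function is strictly increasing in both $k_0$ and $|k'|$.

*Item 1.* Let $\mathcal K=[-\frac12,\frac12]\times P$, where $P$ is a parallelotope centered at the origin and scaled into the ball of radius $1/2$. An answer to the query gives a point of $P$ of maximal Euclidean norm. Finding one is NP-hard (Bodlaender et al., 1990).

*Item 2.* We hide a random vertex, as in oracle lower bounds for the circumradius (Brieden et al., 2001). For a uniformly random unit vector $w\in\mathbb R^{n-1}$, let
$$\mathcal K_0=[-\tfrac12,\tfrac12]\times\{|k'|\le\tfrac14\},\qquad\mathcal K_w=\mathrm{conv}\big(\mathcal K_0\cup\{(\tfrac12,\tfrac w2)\}\big).$$
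We have $\Psi<0.57$ on $\mathcal K_0$, while $\Psi(\frac12,\frac w2)>0.62$. So a successful output lies in $\mathcal K_w\setminus\mathcal K_0$.

Call $k$ *revealing* if $k'\cdot w>|k'|/2$. Consider the separation oracle for $\mathcal K_0$ that uses the normal $(\pm1,0)$ when $|k_0|>1/2$, and $(0,k')$ otherwise. Its answer at any non-revealing point is also valid for $\mathcal K_w$. In particular, every successful output is revealing.

Let the oracle for $\mathcal K_w$ give these same answers at non-revealing points. The runs on $\mathcal K_w$ and $\mathcal K_0$ then agree until the first revealing point. The run on $\mathcal K_0$ is independent of $w$, and a fixed point is revealing with probability at most $e^{-(n-1)/8}$. With $N$ calls and one output, the success probability is at most $(N+1)e^{-(n-1)/8}$. ∎

## D Technical Lemmas

**Lemma 5.** Let $f$ be gsc-convex and 1-Lipschitz on $\mathcal M$, and let $\lambda\ge1$. Its envelope $\hat f$ is gsc-convex, differentiable and 1-Lipschitz. It satisfies $f-\frac1{2\lambda}\le\hat f\le f$ and
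$$\hat f(u)\le\hat f(x)+\langle\nabla\hat f(x),\mathrm{Log}_xu\rangle+\tfrac{\lambda\zeta(1)}2d(x,u)^2.$$

*Proof.* Convexity follows from joint convexity of $d^2$. The Lipschitz property of $f$ gives the two-sided bound, and shows that the minimizer $y$ defining $\hat f(x)$ has $d(x,y)\le1/\lambda$.

Apply (1) to $\hat f(u)\le f(y)+\frac\lambda2d(u,y)^2$. This gives the displayed inequality with $-\lambda\,\mathrm{Log}_xy$ in place of the gradient. A convex function touched from above by a smooth function is differentiable at the point of contact. So $\nabla\hat f(x)=-\lambda\,\mathrm{Log}_xy$, which has norm at most 1. ∎

**Lemma 6.** Suppose that for each horizon $2\le T'\le T$, an algorithm makes at most $BT'$ queries, with $B$ a positive integer, and has regret at most $H\sqrt{T'}$. Then regret $(H+4GR)\sqrt{BT}$ is achievable with at most $T$ queries. The same holds for adaptive regret.

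*Proof.* If $T<2B$, always play $p$. Otherwise form $\lfloor T/B\rfloor$ blocks of length $B$. Play one point per block and feed the algorithm the average loss of the block. Play $p$ in any leftover rounds.

Whole blocks contribute at most $BH\sqrt{T/B}$. An interval contains at most $2B$ other rounds. Each costs at most $2GR$, and $B\le\sqrt{BT}$. ∎

**Lemma 7.** In $\mathbb H^n$, the set $\{u:\langle g,\mathrm{Log}_qu\rangle\le b\}$ is gsc-convex for every $q$, $g$ and $b\ge0$.

*Proof.* Center the Klein model at $q$. Then $\mathrm{Log}_0k=k/\varphi(k)$, where
$$\frac1{\varphi(k)}=\frac{\operatorname{artanh}|k|}{|k|}=\int_0^1\frac{dt}{1-t^2|k|^2}.$$
Thus $\varphi$ is a harmonic mean of positive concave functions, and so it is concave. The set in question is $\{k:g\cdot k-b\,\varphi(k)\le0\}$, which is convex. ∎
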